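# Order Is Enough: Ordinal Identifiability of Next-Token Predictors and Their Linear Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Marconato et al. (2025) proved that two next-token predictors have the same distribution exactly when their representations are extended-linearly equivalent. They deduced that certain linear properties hold in all such models or in none. We reach the same conclusions from a weaker hypothesis. Call two models *order-equivalent* if, for each token, they sort the contexts identically by the probability of that token. Suppose one model has generic unembeddings, and its embeddings are dense in a connected open piece of an affine space of dimension at least two, or of an ellipsoid of dimension at least four. We prove that every order-equivalent model, of any dimensionality, is extended-linearly equivalent to it, unless it reserves a dimension for an individual token. We bound the number of such tokens sharply and show that the result is stable. For monotone distortions followed by renormalization, we find the exact dimension at which rigidity fails.

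## 1 Introduction

Linear structure recurs in the representations of language models, from parallel word-pair differences to relations that act as affine maps (Mikolov et al., 2013; Hernandez et al., 2024). Identifiability gives one account of why different models share it. Marconato et al. (2025) characterized the models that generate a given next-token distribution, and showed that suitable linear properties belong to all of them or to none.

This account needs two models to agree on the value of every probability. Later work allows the values to be close instead of equal (Nielsen et al., 2025, 2026; Picozzi, 2026), but still compares numbers. We ask: **Must two models share their linear properties if they only agree on which of two contexts makes a token more likely?** Our **main result** is that, generically, they must. The proof shows that a low-dimensional softmax leaves almost no room to distort probabilities monotonically.

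The **first main contribution** (Section 3) strengthens the identifiability theorem of Marconato et al. Theorem 7 applies to all pairs of models and has their conclusion. It requires equal probabilities only on an explicit set of exceptions, which can be empty. The vocabulary is finite, the dimensionalities are unrestricted, and no regularity is assumed of the second model. The main tool is a complete solution of a functional equation for softmax probabilities (Theorem 10).

The **second main contribution** (Section 4) concerns distortions followed by renormalization. For a generic model with $d$ dimensions and $V$ tokens, distortions other than power laws first become possible at effective complexity $\min\{V-2,\ d(d+3)/2\}$, apart from tokens with a reserved dimension.

The **third main contribution** (Section 5) extends the all-or-none theorem to these weaker forms of agreement.

Section 6 examines the assumptions and Section 7 reviews related work. Proofs are in the appendices.

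## 2 Preliminaries

**Notation.** The vocabulary $\mathcal A$ has $V\ge3$ tokens. Contexts $x$ range over finite token sequences, and $\frown$ denotes concatenation. We write $P_{\mathcal H}$ for the orthogonal projector onto a subspace $\mathcal H$.

**Next-token predictors.** A model $(f,g)$ of dimensionality $d$ has embeddings $f(x)\in\mathbb R^d$ and unembeddings $g(y)\in\mathbb R^d$. It predicts
$$p(y\mid x)=\frac{\exp(f(x)^\top g(y))}{Z(x)},\qquad Z(x)=\sum_{y'}\exp(f(x)^\top g(y')).$$
The class $\Theta$ contains all such pairs of functions, of all dimensionalities. Every positive conditional distribution arises from some member of $\Theta$. Tildes mark the quantities of a second model.

**Extended linear equivalence.** Fix a token $y_*$ and put $g_0=g-g(y_*)$. Let $\mathcal F$ and $\mathcal G$ be the spans of the images of $f$ and $g_0$, and set
$$\mathcal M=\mathrm{Im}(P_{\mathcal F}P_{\mathcal G}),\qquad \mathcal N=\ker(P_{\mathcal F}P_{\mathcal G})^\perp .$$
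The *effective complexity* is $\kappa=\dim\mathcal M\le d$. We write $(f,g)\sim_{EL}(\tilde f,\tilde g)$ if $\kappa=\tilde\kappa$ and there are matrices $M,N$, giving isomorphisms $\tilde{\mathcal M}\to\mathcal M$ and $\tilde{\mathcal N}\to\mathcal N$, with
$$M^\top N=P_{\tilde{\mathcal M}}P_{\tilde{\mathcal N}},\qquad P_{\mathcal M}f=MP_{\tilde{\mathcal M}}\tilde f,\qquad P_{\mathcal N}g_0=NP_{\tilde{\mathcal N}}\tilde g_0 .$$

**Theorem 1** (Marconato et al., 2025, Theorem 5). *For any two models in $\Theta$, $p=\tilde p$ if and only if $(f,g)\sim_{EL}(\tilde f,\tilde g)$.*

**Private tokens.** Let $\mathcal L(p)$ be the span of the log-odds $x\mapsto\log p(y\mid x)-\log p(y'\mid x)$, and let
$$\mathcal R(p)=\Big\{c\in\mathbb R^{\mathcal A}:\ \sum_yc_y=0,\ \ \sum_yc_y\log p(y\mid x)=0\text{ for all }x\Big\}.$$
Since $\mathcal M=P_{\mathcal F}\mathcal G$, and $w\mapsto w^\top f$ is injective on $\mathcal F$, we have
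$$\mathcal L(p)=\{w^\top f:w\in\mathcal M\},\qquad \dim\mathcal L(p)=\kappa,\qquad \dim\mathcal R(p)=V-1-\kappa.\tag{1}$$

A token $y$ is *private* if $c_y=0$ for all $c\in\mathcal R(p)$. Equivalently, $P_{\mathcal F}g(y)$ lies outside the affine hull of the other projected unembeddings, so one dimension serves this token alone.

A model is in *general position* if every nonzero $c\in\mathcal R(p)$ has at least $\kappa+2$ nonzero entries. The space $\mathcal R(p)$ consists of the affine dependencies among the $P_{\mathcal F}g(y)$. Hence, when $V\ge d+2$, almost every $g$ gives a model in general position without private tokens.

## 3 Ordinal identifiability of next-token predictors

### 3.1 Order equivalence

**Definition 2** (Order equivalence). We write $(f,g)\sim_O(\tilde f,\tilde g)$ if, for all $y,x,x'$,
$$p(y\mid x)\le p(y\mid x')\iff\tilde p(y\mid x)\le\tilde p(y\mid x').$$

The two distributions then differ by $V$ unknown increasing functions, one for each token. These functions may be discontinuous. Probabilities of different tokens are never compared.

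### 3.2 Patches and rich models

Comparisons can determine numbers only if there are enough contexts to compare. We make this precise with conditions on the first model alone.

**Definition 3** (Anchored family). Distinct vectors $(u_y)_{y\in\mathcal A}$ in $\mathbb R^k$ are *anchored* if there are three tokens, labeled $0,1,2$, such that $u_0,u_1,u_2$ are affinely independent and:

- **(A1)** Some $\mathbb Q$-linear map $\omega:\mathbb R^k\to\mathbb R$ satisfies $\omega(u_0)=\omega(u_1)=\omega(u_2)>\omega(u_y)$ for all other $y$.
- **(A2)** For all $y,y'\notin\{0,1,2\}$, possibly equal, and all nonzero $n\in\mathbb Z^3$, the vector $\sum_{i=0}^2n_i(u_i,1)$ lies outside $\mathrm{span}\{(u_y,1),(u_{y'},1)\}$.

For example, a family of at least five vectors is anchored if every five are affinely independent. Take the vertices of a two-dimensional face of their convex hull, and let $\omega$ be a linear functional exposing that face.

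A *domain* $X$ is a nonempty connected open subset either of $\mathbb R^k$ with $k\ge2$, or of the unit sphere in $\mathbb R^k$ with $k\ge5$. Spheres account for a final normalization layer. Given anchored vectors $u_y$ and numbers $b_y$, put
$$t_y(z)=b_y+u_y^\top z-\log\sum_{j\in\mathcal A}e^{b_j+u_j^\top z},\qquad I_y=\operatorname{int}t_y(X).\tag{2}$$

**Definition 4** (Patch). A *patch* of a model is a triple $(X,b,u)$ as above such that, for every $z\in X$, the distribution $(e^{t_y(z)})_y$ lies in the closure of $\{p(\cdot\mid x)\}_x$.

**Definition 5** (Covered pairs and rich models). A pair $(x,y)$ is *covered* if $\log p(y\mid x)\in I_y$ for some patch. A model is *rich* if it has a family of patches such that, for each $y$, the union of their intervals $I_y$ is an interval containing every $\log p(y\mid x)$.

A patch may have dimension far below $d$. In a rich model every pair is covered. For dense embeddings, three generic tokens suffice for richness.

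**Proposition 6.** *Let the image of $f$ be a dense subset of $h+WX$, where $X$ is a domain, $h\in\mathbb R^d$, and $W\in\mathbb R^{d\times k}$ is injective. Fix all but three unembeddings so that the fixed vectors $W^\top g(y)$ are distinct. For almost every choice of the remaining three, the model is rich, with the single patch given by $b_y=h^\top g(y)$ and $u_y=W^\top g(y)$.*

The fixed unembeddings may contain any pattern of exact analogies. Richness is also compatible with relational linearity.

**Example 1.** Let $\beta:\mathcal A\to\{0,1\}$ be onto. Embed the empty context as $(\frac12,\dots,\frac12)$ and set
$$f(x\frown y)=\big(f_2(x),\dots,f_d(x),\tfrac12(f_1(x)+\beta(y))\big).$$
The embeddings are dense in $(0,1)^d$. For every query $q$, the vector $f(s\frown q)$ is an affine function of $f(s)$.

### 3.3 Identifiability from order

**Theorem 7** (Main theorem). *For all $(f,g),(\tilde f,\tilde g)\in\Theta$, of any dimensionalities, $(f,g)\sim_{EL}(\tilde f,\tilde g)$ if and only if both of the following hold:*

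1. *$(f,g)\sim_O(\tilde f,\tilde g)$;*
2. *$p(y\mid x)=\tilde p(y\mid x)$ whenever $(x,y)$ is not covered by the first model or $y$ is private for the second.*

*In particular, if the first model is rich and the second has no private token, then*
$$(f,g)\sim_O(\tilde f,\tilde g)\iff(f,g)\sim_{EL}(\tilde f,\tilde g).$$

For a model without patches this is Theorem 1. The new content is that conditions 1 and 2 force all remaining probabilities to agree, after which Theorem 1 applies. We can also describe what private tokens permit.

**Theorem 8.** *Let $(f,g)$ be rich and $(\tilde f,\tilde g)\sim_O(f,g)$.*

1. *There are $a>0$ and polynomials $Q_y$ such that, for all $x,y$,*
$$\tilde p(y\mid x)=a\,p(y\mid x)+Q_y(\log p(y\mid x)).$$
*Moreover, $Q_y=0$ unless $y$ is private for the second model.*
2. *$\mathcal R(\tilde p)\subseteq\mathcal R(p)$, and hence $\tilde\kappa\ge\kappa$.*
3. *If $(f,g)$ is in general position and $\tilde\kappa\le V-2$, the second model has at most $\tilde\kappa-\kappa$ private tokens.*

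**Corollary 9.** *If $(f,g)$ is rich and has no private token, every order-equivalent model with $\tilde\kappa\le\kappa$ is extended-linearly equivalent to it.*

The condition $\tilde\kappa\le\kappa$ is automatic when $\kappa=d=\tilde d$, as in the diverse setting of Roeder et al. (2021).

**Example 2** (Sharpness). Let $p$ be rich, let $S\subseteq\mathcal A$ be nonempty, and put $\tilde p=(1-\epsilon)p+\epsilon\,\mathrm{Unif}(S)$ with $0<\epsilon<1$. The two distributions are order-equivalent and unequal, and every token in $S$ is private by Theorem 8(1). The exception for private tokens is therefore necessary.

If $S\ne\mathcal A$, the log-odds outside $S$ are unchanged, so $\tilde\kappa\le\kappa+|S|$. Thus the bound in Theorem 8(3) is attained whenever $|S|\le V-2-\kappa$.

These results rest on the following classification.

**Theorem 10** (Additive relations of a softmax). *Let $X$ be a domain and let $t_y$ be given by (2) with anchored $u_y$. Each $t_y$ is nonconstant. Suppose that functions $F_y:I_y\to\mathbb R$, each monotone or continuous, satisfy*
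$$\sum_yF_y(t_y(z))=0\quad\text{for almost every }z\in X.\tag{3}$$
*Then there are a single number $a$ and polynomials $Q_y$ such that*
$$F_y(t)=ae^t+Q_y(t)\ \text{ on }I_y,\qquad\sum_yQ_y(t_y(z)+s)=-a\ \text{ for all }z\in X,\ s\in\mathbb R.$$

To see how this is used, write $\tilde p(y\mid x)=\psi_y(\log p(y\mid x))$. Normalization gives an additive relation among the $\psi_y$. Each $c\in\mathcal R(\tilde p)$ gives another among their logarithms. For a nonprivate token, both $\psi_y$ and $\log\psi_y$ must then have the form in Theorem 10, which leaves only $\psi_y(t)=ae^t$.

### 3.4 Implications for empirical practice

Trained models are compared on finitely many contexts, and some comparisons will disagree. For a distribution $\nu$ on contexts, define the discordance
$$D_\nu(p,\tilde p)=\max_y\Pr_{x,x'\sim\nu}\big[p(y\mid x)<p(y\mid x'),\ \ \tilde p(y\mid x)>\tilde p(y\mid x')\big],$$
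where $x,x'$ are independent.

**Theorem 11** (Stability). *Let $(f,g)$ be in general position, with embeddings $f(x)=h+Wz(x)$ and a patch as in Proposition 6. Let $\mu$ be a probability measure with positive density on $X$. For every $\epsilon>0$ there is $\delta>0$ with the following property. Suppose that:*

- *the law of $z(x)$ under $\nu$ is within Prokhorov distance $\delta$ of $\mu$;*
- *$\tilde\kappa\le V-2$ and $\max_y\mathrm{Var}_\nu\,\tilde p(y\mid x)\ge\epsilon$;*
- *$D_\nu(p,\tilde p)\le\delta$.*

*Then there are a matrix $M$, a number $a>0$, and a set $\mathcal B$ of at least $V-(\tilde\kappa-\kappa)$ tokens such that, with $\nu$-probability at least $1-\epsilon$,*
$$\|P_{\mathcal M}f(x)-M\tilde f(x)\|\le\epsilon,\qquad\max_{y\in\mathcal B}\Big|\log\frac{\tilde p(y\mid x)}{a\,p(y\mid x)}\Big|\le\epsilon .$$

The distribution $\nu$ may have finite support. The number $\delta$ does not depend on the second model, whose probabilities need no lower bound. The variance condition excludes predictors that nearly ignore the context.

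## 4 Distortions followed by renormalization

Class-wise calibration transforms each probability and then renormalizes (Zadrozny and Elkan, 2002):
$$\tilde p(y\mid x)=\frac{\chi_y(p(y\mid x))}{\sum_j\chi_j(p(j\mid x))},\qquad\chi_y:(0,1)\to(0,\infty)\text{ strictly increasing}.\tag{4}$$
This includes temperature scaling and logit biases, and it need not preserve the order of contexts. Here the outcome depends on the complexity of the second model.

**Theorem 12.** *Let $d\ge2$ and $V\ge d+2$. Let the image of $f$ be a dense subset of a connected open set $X\subseteq\mathbb R^d$, and define $I_y$ by (2) with $b=0$ and $u=g$. Put*
$$\kappa^*=\min\{V-2,\ d(d+3)/2\}.$$
*The following hold for almost every $g$.*

1. *If $\tilde p$ satisfies (4) and $\tilde\kappa<\kappa^*$, then every nonprivate token of $\tilde p$ has $\chi_y(r)=\beta_yr^{\lambda_y}$ for $\log r\in I_y$, with $\beta_y,\lambda_y>0$.*
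2. *If in addition all $\chi_y$ coincide, $\tilde p$ has no private token, and $\bigcup_yI_y$ is an interval, then $(\tilde f,\tilde g)\sim_{EL}(\lambda f,g)$ for some $\lambda>0$.*
3. *Some $\tilde p$ satisfying (4) has $\tilde\kappa=\kappa^*$ and no private token, although no $\chi_y$ is a power law on any interval.*

In case 1, the log-odds of $\tilde p$ between nonprivate tokens are affine functions of $f(x)$ and one further scalar, $\log Z(x)$.

## 5 Linear properties shared by order-equivalent models

We use two properties defined by Marconato et al. (2025).

**Parallelism.** Two unembedding differences are *parallel in $\mathcal N$* if the projection of one onto $\mathcal N$ is a nonzero scalar times the projection of the other. By their Lemma 8, this holds exactly when the two log-odds functions are proportional with a nonzero factor.

**Relational linearity.** For a set of replies $\mathcal Y\subseteq\mathcal A$, let $\Gamma=\mathrm{span}\{g(y)-g(y'):y,y'\in\mathcal Y\}$. We say that a model *linearly represents a query $q$ on $\mathcal Y$* if there are $A_q,a_q$ with
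$$P_\Gamma f(s\frown q)=P_\Gamma(A_qf(s)+a_q)\ \text{ for all }s,\qquad\mathrm{Im}(A_q^\top P_\Gamma)\subseteq\mathcal M.\tag{5}$$
The inclusion is a hypothesis of their all-or-none result, Theorem 14. By their Proposition 13, property (5) gives an exact linear probe for the replies to $q$.

**Theorem 13** (All or none). *Let $(f,g)$ be rich.*

1. *Each instance of parallelism or relational linearity holds in all or none of the order-equivalent models without private tokens. In the setting of Theorem 12, the same is true of the models in part 2 of that theorem.*
2. *Let $(\tilde f,\tilde g)$ be any order-equivalent model, with nonprivate tokens $\mathcal B$. Each parallelism among tokens of $\mathcal B$ holds in both models or in neither.*
3. *If moreover $(f,g)$ is in general position and $\tilde\kappa\le V-2$, then $P_{\mathcal M}f=M\tilde f$ for some matrix $M$. Every query that the first model linearly represents on a set $\mathcal Y\subseteq\mathcal B$ is linearly represented on $\mathcal Y$ by the second.*

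## 6 Discussion

**Can patches have dimension one?** No. Take $d=1$, distinct unembeddings, and embeddings dense in a short interval on which each probability is strictly monotone. Compose $f$ with a nonlinear increasing bijection of that interval and keep $g$. The new model is order-equivalent, has no private token, and has a different distribution. Dimension two is therefore optimal for flat patches.

**Is a condition on the unembeddings needed?** Theorem 10 needs one. Index tokens by pairs $i\le j$, let $u_{ij}=e_i+e_j$, and set $b_{ii}=0$ and $b_{ij}=\log2$ for $i<j$. Then $\sum_ie^{t_{ii}/2}=1$, which is not of the stated form.

**What does the softmax bottleneck contribute?** Taking $S=\mathcal A$ in Example 2 gives label smoothing. It preserves every comparison but makes every token private. Then $\tilde\kappa=V-1$, and no two disjoint token pairs remain parallel. Order alone therefore does not preserve linear properties. It does so in combination with the dependencies that low dimensionality imposes.

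**Limitations.** Density of the embeddings is an idealization that we have not tested in trained models. Theorem 11 gives no explicit rate. We do not treat spheres of dimension two or three, or general curved patches.

## 7 Related work and future directions

**Identifiability of representations.** Khemakhem et al. (2020) and Roeder et al. (2021) proved linear identifiability under a diversity condition, which Marconato et al. (2025) removed. Nielsen et al. (2025) showed that small KL divergence need not give similar representations, and Nielsen et al. (2026) bounded dissimilarity by logit distance. Picozzi (2026) bounded the error of the readout subspace by predictive risk. These quantitative results assume numerical closeness and give explicit constants. Theorem 11 uses only ordinal agreement between the models. Making it quantitative is a natural next step.

**Ordinal information.** Uniqueness of ordinal embeddings is known for dense point configurations compared by Euclidean distance (Kleindessner and von Luxburg, 2014; Arias-Castro et al., 2023). Our density assumption and compactness argument follow that tradition. For language models, Finlayson et al. (2026) recover the column space of the unembedding matrix from rankings of tokens within a context, assuming Gaussian hidden states and equal logit variances. Such rankings cannot determine probabilities, since they are unchanged by a context-dependent temperature. Ganea et al. (2019) study monotone maps of logits as a way to increase rank. Theorem 12 gives an exact threshold for monotone maps of probabilities.

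**Functional equations.** On a full simplex, the linearity of coordinatewise maps that preserve normalization is classical (Aczél et al., 1984). Yang et al. (2020) used a sum-to-one constraint to remove unknown nonlinearities from linear mixtures. In our setting the distributions occupy a curved subset of the simplex, whose codimension can be arbitrarily large. Equation (3) is an *abelian relation* in the sense of web geometry. We borrow Abel's elimination method and the use of monodromy from that subject (Pirio, 2005; Pereira and Pirio, 2015). To our knowledge, the classification in Theorem 10 is new.

# Appendices

## A Proof of Theorem 10

**Proof sketch.** The proof has five steps:

1. We show that solutions are analytic away from a singular set.
2. We restrict the equation to a complex two-dimensional plane.
3. We solve it in the limit where three tokens carry all the probability.
4. We show that generic points of the plane have no more solutions than this limit.
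5. We join the local formulas.

We repeatedly use the following fact:

> **(F)** If $V$ linear forms are pairwise linearly independent, their $j$th powers are linearly independent for every $j\ge V-1$.

To isolate one coefficient in a relation among the powers, differentiate once for each other form, in a direction that annihilates that form but not the chosen one.

Let $X^\circ\subseteq X$ be the open set where the differentials $dt_y$, taken on the tangent space of $X$, are pairwise linearly independent.

**Step 1: Analyticity.** Work in analytic coordinates near a point of $X^\circ$. Each $t_y$ is a submersion there. The distributions $F_y^{(j)}\circ t_y$ are therefore defined and obey the chain rule (Hörmander, 1983, §6.1).

Taking all derivatives of order $V-1$ in (3) expresses
$$\sum_y(F_y^{(V-1)}\circ t_y)\,(dt_y)^{\otimes(V-1)}$$
as a combination of lower derivatives with analytic coefficients. By (F), we can solve for each $F_y^{(V-1)}\circ t_y$. Thus $J=(F_y^{(j)}\circ t_y)_{y,\ 0\le j\le V-2}$ satisfies
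$$\partial_iJ=C_iJ\tag{6}$$
with analytic matrices $C_i$.

Locally $J$ belongs to some Sobolev space $H^s$, and (6) then places it in $H^{s+1}$. So $J$ is smooth. Along rays from the base point, (6) is a linear ODE that depends analytically on the endpoint, so $J$ is analytic. Each $F_y$ thus agrees almost everywhere with an analytic function on $t_y(X^\circ)$. Being monotone or continuous, it agrees everywhere on that set.

**Step 2: Two-dimensional slices.** Let $\Lambda$ be the countable additive group generated by the $u_y$. A *slice* at $z\in X$ is a matrix $E\in\mathbb C^{k\times2}$ such that:

- $E^\top$ maps every linearly independent pair in $\Lambda$ to a basis of $\mathbb C^2$;
- in the spherical case, $(z+E\zeta)^\top(z+E\zeta)=1$ for all $\zeta\in\mathbb C^2$.

The points that admit a slice are dense. In the flat case, almost every real $E$ works at every $z$. In the spherical case, for $R\in SO(k)$ take
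$$z=Re_k,\qquad E=R\,[\,e_1+\mathrm ie_2,\ e_3+\mathrm ie_4\,].$$
The second condition holds. For independent $w,w'\in\Lambda$, the function $\det(E^\top[w,w'])$ is real analytic in $R$. It is nonzero when $Re_1,Re_3$ span the same plane as $w,w'$. So the first condition holds for almost every $R$.

Fix a slice and put $v_y=E^\top u_y$. Every nonzero element of $\Lambda$ belongs to an independent pair, so $E^\top$ is injective on $\Lambda$. The $v_y$ are distinct, and $v_0,v_1,v_2$ are affinely independent. Let $\alpha_y\in\mathbb C^3$ be the barycentric coordinates of $v_y$ with respect to them. Then
$$\mathrm{span}_{\mathbb C}\{\alpha_y,\alpha_{y'}\}\cap\mathbb Z^3=\{0\}\qquad(y,y'\notin\{0,1,2\}).\tag{7}$$
Indeed, a nonzero integer vector $n$ in this span would make $\sum_in_i(v_i-v_y)$ a multiple of $v_{y'}-v_y$. By the first slice condition, $\sum_in_i(u_i-u_y)$ would be a multiple of $u_{y'}-u_y$, contradicting (A2).

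For $\rho\in\mathbb C^{\mathcal A}$ with $\sum_y\rho_y=1$, define power series without constant term by
$$\tau_y(\zeta)=v_y^\top\zeta-\log\Big(1+\sum_j\rho_j(e^{v_j^\top\zeta}-1)\Big).$$
Their coefficients are polynomials in $\rho$. Call $\rho$ *regular* if the vectors $d\tau_y(0)=v_y-\sum_j\rho_jv_j$ are pairwise independent.

Let $\mathrm{Rel}(\rho)$ be the space of tuples $(G_y)$ of formal series without constant term such that $\sum_yG_y(\tau_y)=0$. Let $\mathrm{Pol}$ be the space of tuples $(Q_y)$ of polynomials without constant term such that $\sum_yQ_y(v_y^\top\zeta-s)$ vanishes identically in $(\zeta,s)$. Since $\sum_y\rho_ye^{\tau_y}=1$,
$$\mathrm{Rel}(\rho)\ \supseteq\ \mathrm{Pol}\oplus\mathbb C\cdot\big(\rho_y(e^t-1)\big)_y.\tag{8}$$

**Step 3: The three-token limit.** Choose $\rho^*$ supported on $\{0,1,2\}$ so that $\sum_i\rho_i^*v_i$ lies on no line through two of the $v_y$. It is regular, and its three entries are nonzero. We show that (8) is an equality at $\rho^*$.

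Put $\ell=(\tau_0,\tau_1,\tau_2)$ and $q_i=\rho_i^*e^{\ell_i}$. Then $q_0+q_1+q_2=1$, the pair $(q_1,q_2)$ gives local coordinates, and
$$\tau_y=\alpha_y^\top\ell,\qquad d\tau_y=\sum_i\alpha_{yi}\,\frac{dq_i}{q_i}.$$
Let $K=\mathbb C(q_1,q_2)$ and take $(G_y)\in\mathrm{Rel}(\rho^*)$. In (a) and (b) below, $y\notin\{0,1,2\}$.

*(a) If $r\in K$ and $dr\wedge d\tau_y=0$, then $r$ is constant.* Suppose otherwise. By (7), $\det(n,\alpha_y,q)$ is a nonzero linear form in $q$ for each nonzero $n\in\mathbb Z^3$. Choose a point $q^\circ$ of the plane $\sum_iq_i=1$ where none of these countably many forms vanishes, every $q_i$ is nonzero, $r$ is defined, and $dr\ne0$.

Let $C$ be the irreducible component through $q^\circ$ of the level curve of $r$. The form $\sum_i\alpha_{yi}\,dq_i/q_i$ vanishes on $C$. Taking residues on the smooth projective model of $C$ gives $\sum_i\alpha_{yi}\operatorname{div}(q_i)=0$. Divisors have integer coefficients, so they also satisfy a relation with some nonzero $n\in\mathbb Z^3$. Hence $\prod_iq_i^{n_i}$ is constant on $C$.

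If $\xi\neq0$ is tangent to $C$ at $q^\circ$, each of $n$, $\alpha_y$ and $q^\circ$ now annihilates the nonzero vector $(\xi_i/q_i^\circ)_i$. Their determinant vanishes, a contradiction.

*(b) $G_y$ is an exponential polynomial.* Repeat the elimination of Step 1 in the coordinates $(q_1,q_2)$, where all coefficients lie in $K$. It shows that the series $G_y^{(j)}(\tau_y)$, $j\ge0$, span a finite-dimensional space over $K$. Choose a monic dependence of least order,
$$G_y^{(m)}(\tau_y)+\sum_{j<m}r_j\,G_y^{(j)}(\tau_y)=0,\qquad r_j\in K.$$
Apply a nonzero rational vector field that annihilates $\tau_y$. The result is a dependence of lower order, so this field annihilates every $r_j$. By (a), the $r_j$ are constants. Hence
$$G_y(t)=\sum_\eta Q_{y,\eta}(t)e^{\eta t},$$
a finite sum over $\eta\in\mathbb C$ with polynomial coefficients.

*(c) The functions $\ell^me^{\gamma^\top\ell}$ are linearly independent over $K$*, as $m$ ranges over $\mathbb N^3$ and $\gamma$ over representatives of $\mathbb C^3/\mathbb Z^3$. Continuation around the line $q_i=0$ adds $2\pi\mathrm i$ to $\ell_i$ and fixes the other two logarithms. A dependence therefore persists when $\ell$ is replaced by $\ell+2\pi\mathrm in$, for every $n\in\mathbb Z^3$. For fixed $q$, it is a sum of polynomials in $n$ times distinct characters of $\mathbb Z^3$. Such a sum vanishes only if each polynomial does.

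*(d) Removing the exponentials.* With $\partial_i=\partial/\partial q_i$, consider
$$\mathcal D=(\partial_0-\partial_1)(\partial_0-\partial_2)(\partial_1-\partial_2)=\sum_{i\ne j}\pm\,\partial_i^2\partial_j.$$
Its factors are tangent to the plane $\sum_iq_i=1$, and it annihilates $G_i(\tau_i)$ for $i=0,1,2$. It also preserves each space $K[\ell]e^{\gamma^\top\ell}$.

By (7), the exponents $\eta\alpha_y$ with $\eta\ne0$ and $y\notin\{0,1,2\}$ lie in distinct nonzero classes modulo $\mathbb Z^3$. By (c), $\mathcal D$ therefore annihilates each of the functions
$$Q_{y,\eta}(\alpha_y^\top\ell)e^{\eta\alpha_y^\top\ell}\quad(\eta\ne0),\qquad U(\ell):=-\sum_{y\notin\{0,1,2\}}Q_{y,0}(\alpha_y^\top\ell).$$
Let $H$ be any one of these, and write $\theta_i=\partial/\partial\ell_i$. Then
$$0=\mathcal DH=\sum_{i\ne j}\pm\,q_i^{-2}q_j^{-1}\,\theta_i(\theta_i-1)\theta_jH.$$
The six monomials $q_i^{-2}q_j^{-1}$ are distinct and have the same degree, so they remain linearly independent over $\mathbb C$ on the plane $\sum_iq_i=1$. Together with (c), this gives
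$$\theta_i(\theta_i-1)\theta_jH=0\quad\text{on }\mathbb C^3,\qquad i\ne j.\tag{9}$$

Suppose $Q_{y,\eta}\ne0$ with $\eta\ne0$, and put $\gamma=\eta\alpha_y$. The top-degree terms in (9) give $\gamma_i(\gamma_i-1)\gamma_j=0$ for all $i\ne j$. By (7), $\gamma$ has at least two nonzero coordinates. Each nonzero coordinate must then equal $1$, which contradicts (7). So $G_y$ is a polynomial for every $y\notin\{0,1,2\}$.

*(e) The last three tokens.* The operator $\theta_i-1$ is injective on polynomials, so (9) gives $\theta_i\theta_jU=0$ for $i\neq j$. Hence $U=\sum_iU_i(\ell_i)$ with $U_i(0)=0$. The tuple formed by $U_0,U_1,U_2$ and the remaining $G_y$ lies in $\mathrm{Pol}$.

Subtracting it leaves a relation $\sum_{i=0}^2H_i(q_i)=0$. Differentiation gives $H_1'(q_1)=H_0'(q_0)=H_2'(q_2)$, so all three equal one constant $a$. The remainder is therefore $a(\rho_y^*(e^t-1))_y$. This proves equality in (8) at $\rho^*$.

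**Step 4: Returning from the limit.** Let $\mathrm{Rel}_m(\rho)$ consist of tuples of polynomials of degree at most $m$, without constant term, for which $\sum_yG_y(\tau_y)$ has no term of degree at most $m$. It is the kernel of a finite matrix whose entries are polynomials in $\rho$.

For regular $\rho$ and $m\ge V-2$, truncation $\mathrm{Rel}_{m+1}(\rho)\to\mathrm{Rel}_m(\rho)$ is injective by (F). So $\mathrm{Rel}(\rho)$ injects into $\mathrm{Rel}_m(\rho)$. The dimensions eventually stabilize, and this injection is then bijective.

Fix such a large $m$ for $\rho^*$, and choose a largest minor of the matrix that is nonzero at $\rho^*$. Multiply it by all the determinants $\det(d\tau_y(0),d\tau_{y'}(0))$ with $y\ne y'$. This gives a polynomial $\Delta$ with $\Delta(\rho^*)\ne0$. Whenever $\Delta(\rho)\ne0$, the point $\rho$ is regular and
$$\dim\mathrm{Rel}(\rho)\le\dim\mathrm{Rel}_m(\rho)\le\dim\mathrm{Rel}_m(\rho^*)=\dim\mathrm{Pol}+1.$$
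Thus (8) is an equality there. Multiplying terms by powers of $\sum_y\rho_y$, we may take $\Delta$ homogeneous.

We claim that the entire function
$$\zeta\mapsto\Delta\big((e^{t_y(z)+v_y^\top\zeta})_y\big)$$
is not identically zero. Suppose it is. Group the monomials $\prod_y\rho_y^{n_y}$ of $\Delta$ by the value $w=\sum_yn_yu_y\in\Lambda$. Different groups contribute different exponentials $e^{w^\top E\zeta}$, so each group sums to zero. Multiplying each group by $e^{\sigma\omega(w)}$ gives
$$\Delta\big((e^{t_y(z)+v_y^\top\zeta+\sigma\omega(u_y)})_y\big)=0\qquad\text{for all }\zeta\in\mathbb C^2,\ \sigma\in\mathbb R.$$
Since $v_0,v_1,v_2$ are affinely independent, we can choose $\zeta$ so that $(e^{t_i(z)+v_i^\top\zeta})_{i=0}^2$ is proportional to $(\rho_i^*)_{i=0}^2$. Let $\sigma\to\infty$. Homogeneity and (A1) give $\Delta(\rho^*)=0$, a contradiction.

There are therefore arbitrarily small $\zeta_0$ for which $\rho=(e^{t_y(z+E\zeta_0)})_y$ has $\Delta(\rho)\ne0$. In particular, for $y\neq y'$ the holomorphic extension of $dt_y\wedge dt_{y'}$ is not identically zero. So $X\setminus X^\circ$ is a proper analytic subset of $X$, and each $t_y$ is nonconstant.

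Now take $z\in X^\circ$ with a slice. By Step 1, each $F_y$ extends holomorphically to a disc around $t_y(z)$. By the identity theorem, (3) holds near $z$ on the complexification of $X$, and hence on the slice. The Taylor series of the $F_y$ at $t_y(z+E\zeta_0)$, with constant terms removed, form an element of $\mathrm{Rel}(\rho)$.

Equality in (8) gives $F_y(t)=ae^t+Q_y(t)$ on these discs. This decomposition is unique, so its coefficients are real. The defining identity of $\mathrm{Pol}$, evaluated at $\zeta=-\zeta_0$, shows that $\sum_yQ_y(t_y(z)+s)$ does not depend on $s$. At $s=0$ it equals $-a$ by (3).

**Step 5: Joining the local formulas.** Let $\Omega$ be a component of $X^\circ$. By Steps 1 and 4, each $F_y$ has a single formula $a^\Omega e^t+Q_y^\Omega(t)$ on the interval $t_y(\Omega)$. By analyticity, these formulas satisfy (3) throughout $X$.

A proper analytic subset has a locally finite stratification by analytic submanifolds of positive codimension (Bierstone and Milman, 1988). Removing the strata of codimension at least two does not disconnect $X$. It therefore suffices to compare components $\Omega,\Omega'$ whose boundaries share a connected analytic hypersurface piece $\Sigma$.

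We claim that at most one $t_y$ is constant on $\Sigma$. Suppose that $t_y$ and $t_{y'}$ both are, and put $e=u_y-u_{y'}$. Then $\Sigma$ is open in a section $Y=\{e^\top z=\text{const}\}$ of $\mathbb R^k$ or of the sphere. By analyticity,
$$\sum_j\exp\big(b_j-b_y+(u_j-u_y)^\top z\big)\tag{10}$$
is constant on $Y$. The projections of the $u_j-u_y$ onto $e^\perp$ are not all zero, since the tokens are not collinear. Choose a unit vector $w\perp e$ that separates the distinct projections and has positive inner product with one of them.

In the flat case, (10) is unbounded along the direction $w$. In the spherical case, restrict it to a circle $z_c+r(w\cos\vartheta+w'\sin\vartheta)$ in $Y$, continue to $\vartheta=\mathrm i\sigma$, and let $\sigma\to\infty$. The terms maximizing $w^\top(u_j-u_y)$ have the same projection, hence the same phase, and they dominate the sum. So (10) is again unbounded. Both cases contradict constancy, proving the claim.

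Whenever $t_y$ is nonconstant on $\Sigma$, the intervals $t_y(\Omega)$ and $t_y(\Omega')$ overlap, and the two formulas for $F_y$ agree. Subtracting the two instances of (3) gives agreement for the remaining token, if there is one.

Finally, $t_y(X^\circ)$ is dense in $I_y$, so monotonicity or continuity extends the formula to $I_y$. The identity for $\sum_yQ_y$ holds on a dense subset of $X$ by Step 4, and hence everywhere. ∎

## B Remaining proofs of Section 3

### B.1 Proof of Proposition 6

Label the three free tokens $0,1,2$. Since $W^\top$ is onto, null sets of $(u_0,u_1,u_2)$ pull back to null sets of unembeddings.

Almost every such triple is affinely independent, and is linearly independent over $\mathbb Q$ modulo the countable $\mathbb Q$-span of the other $u_y$. All the vectors are then distinct. A $\mathbb Q$-linear map equal to $1$ on the triple and $0$ on the rest gives (A1). A failure of (A2) puts $\sum_in_i(u_i-u_y)$ in $\mathrm{span}\{u_{y'}-u_y\}$. Since $k\ge2$, these are countably many null events. So $(X,b,u)$ is a patch.

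Write $f(x)=h+Wz(x)$. It remains to show that $dt_y(z(x))\ne0$ for all $x,y$, since this gives $\log p(y\mid x)\in I_y$. This differential is the tangential part of $u_y-\sum_jp(j\mid x)u_j$, and it is analytic in the three free unembeddings.

Pick $i\in\{0,1,2\}\setminus\{y\}$. The tangent space has dimension at least two, so some $w\perp f(x)$ has $W^\top w$ with nonzero tangential part. Moving $g(i)$ along $w$ preserves $p(\cdot\mid x)$ and changes the differential. The differential therefore vanishes only on a null set, and there are countably many pairs $(x,y)$. ∎

### B.2 Two lemmas

**Lemma 14.** *In the setting of Theorem 10, let $\psi_y:I_y\to[0,\infty)$ be nondecreasing and not all constant, with $\sum_y\psi_y(t_y)=1$ almost everywhere. Then $\psi_y(t)=ae^t+Q_y(t)>0$, with $a>0$ and polynomials $Q_y$. If also $\sum_yc_y\log\psi_y(t_y)=0$ almost everywhere, then $Q_y=0$ whenever $c_y\ne0$.*

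*Proof.* Apply Theorem 10 to $\psi_y-1/V$ to obtain the formula. Differentiating its last identity in $s$ gives $\sum_yQ_y'(t_y)=0$, so $a=\sum_y\psi_y'(t_y)$. These terms are nonnegative and not all identically zero, so $a>0$. Each $\psi_y$ is then analytic, nonconstant and nondecreasing. It is therefore strictly increasing, and positive on the open interval $I_y$.

Next apply Theorem 10 to $c_y\log\psi_y$. If $c_y\ne0$, there are $a'$ and a polynomial $Q$ with
$$\exp(a'e^t+Q(t))=ae^t+Q_y(t)$$
on $I_y$, and hence on $\mathbb R$. As $t\to\infty$, the logarithm of the right side is $t+\log a+o(1)$. Thus $a'=0$ and $Q(t)=t+\log a$, which gives $Q_y=0$. ∎

**Lemma 15.** *Let $(f,g)$ be in general position. Let $\mathcal C\ne\{0\}$ be a subspace of $\mathcal R(p)$, and let $\mathcal B$ be the union of the supports of its vectors. Then $|\mathcal B|\ge\kappa+1+\dim\mathcal C$, and the log-odds within $\mathcal B$ span $\mathcal L(p)$.*

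*Proof.* Some nonzero vector of $\mathcal C$ vanishes on $\dim\mathcal C-1$ prescribed tokens of $\mathcal B$. It still has at least $\kappa+2$ nonzero entries, which gives the bound. Any $\kappa+1$ tokens support no nonzero relation, so their log-odds span a space of dimension $\kappa$. ∎

### B.3 Proofs of Theorems 7 and 8 and Corollary 9

Suppose the models are order-equivalent. Define
$$\psi_y(t)=\sup\{\tilde p(y\mid x):\log p(y\mid x)\le t\},\qquad\sup\emptyset=0.$$
This function is nondecreasing and satisfies $\tilde p(y\mid x)=\psi_y(\log p(y\mid x))$.

Fix a patch. The attained values of $\log p(y\mid x)$ are dense in $I_y$, so $\psi_y$ is strictly increasing and positive there. Each $\psi_y$ has countably many discontinuities, and level sets of the nonconstant analytic function $t_y$ are null. For almost every $z$, all $\psi_y$ are therefore continuous at $t_y(z)\in I_y$. Taking contexts whose distributions converge to $(e^{t_y(z)})_y$ gives
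$$\sum_y\psi_y(t_y(z))=1,\qquad\sum_yc_y\log\psi_y(t_y(z))=0\quad(c\in\mathcal R(\tilde p)).$$
Lemma 14 yields
$$\psi_y(t)=ae^t+Q_y(t)\text{ on }I_y,\qquad Q_y=0\text{ for every nonprivate token of }\tilde p.\tag{11}$$

*Theorem 7.* Extended linear equivalence gives $p=\tilde p$, and hence both conditions. Conversely, assume both conditions. If every token is private for $\tilde p$, condition 2 already gives $p=\tilde p$.

Otherwise, consider any patch. Condition 2 and density give $\psi_y(t)=e^t$ on $I_y$ for private $y$. Normalization then forces $a=1$ in (11). So the probabilities agree on all covered pairs, and condition 2 handles the rest. Theorem 1 concludes the proof. ∎

*Theorem 8.* The formulas (11) for a given token agree on overlapping intervals. By richness, a single formula covers all attained values for that token. Looking at any one patch shows that $a$ is the same for all tokens. This proves part 1.

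A vector $c\in\mathcal R(\tilde p)$ is supported on tokens with $\log\tilde p=\log a+\log p$, and its entries sum to zero. So $c\in\mathcal R(p)$, and (1) gives part 2.

For part 3, apply Lemma 15 to $\mathcal C=\mathcal R(\tilde p)$. There are at least $\kappa+1+(V-1-\tilde\kappa)$ nonprivate tokens. ∎

*Corollary 9.* Theorem 8(2) and (1) give $\mathcal R(\tilde p)=\mathcal R(p)$. The second model thus has no private token, and Theorem 7 applies. ∎

### B.4 Proof of Theorem 11

Suppose the claim fails for some $\epsilon$, and take counterexamples $(\nu_n,f_n,g_n)$ with $\delta=1/n$ and distributions $p_n$. Draw $x_n\sim\nu_n$ and put $S_n=p_n(\cdot\mid x_n)$. Along a subsequence:

- the effective complexity is a constant $\tilde\kappa$;
- the spaces $\mathcal R(p_n)$ converge to a subspace $\mathcal C$ of dimension $V-1-\tilde\kappa\ge1$;
- $(z(x_n),S_n)$ converges in law to some $(z,S)$ with $z\sim\mu$.

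Let $T_y=t_y(z)$, and let primes denote an independent copy. The event $\{T_y<T_y',\ S_y>S_y'\}$ is open, so it has probability zero by the portmanteau theorem. The support of $(T_y,S_y)$ therefore contains no two oppositely ordered points.

Let $\psi_y(t)$ be the supremum of $s$ over support points $(t',s)$ with $t'\le t$, taking $\sup\emptyset=0$. Every support point $(t,s)$ satisfies $\psi_y(t-)\le s\le\psi_y(t)$. Since $T_y$ has no atoms, $S_y=\psi_y(T_y)$ almost surely.

We have $\sum_yS_y=1$, and the variance condition passes to the limit. Lemma 14 therefore applies, and each $S_y$ is positive almost surely. Approximating $c\in\mathcal C$ by vectors of $\mathcal R(p_n)$ gives $\sum_yc_y\log S_y=0$ almost surely. By Lemma 14 again, $S_y=ae^{T_y}$ on the union $\mathcal B$ of the supports of $\mathcal C$.

It follows that $\sum_yc_yt_y=0$ on $X$ for all $c\in\mathcal C$, so $\mathcal C\subseteq\mathcal R(p)$. Lemma 15 gives $|\mathcal B|\ge V-(\tilde\kappa-\kappa)$. By the continuous mapping theorem,
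$$\log p_n(y\mid x_n)-\log\big(a\,p(y\mid x_n)\big)\longrightarrow0\quad\text{in probability},\qquad y\in\mathcal B.$$

By Lemma 15 and (1), $P_{\mathcal M}f$ is a fixed linear function of the log-odds of $p$ within $\mathcal B$. Applying that function to the log-odds of $p_n$ gives $M_nf_n$ for some matrix $M_n$. Then $P_{\mathcal M}f(x_n)-M_nf_n(x_n)\to0$ in probability. The conclusion holds for large $n$, a contradiction. ∎

## C Proof of Theorem 12

For almost every $g$, Proposition 6 applies with $h=0$ and $W=I$, and $p$ has no private token. Put
$$m=\binom{d+2}{2}=\frac{d(d+3)}2+1.$$
The squares $(u^\top z-s)^2$, $u\in\mathbb R^d$, span the $m$-dimensional space of quadratic forms in $(z,s)$. For almost every $g$, any $m$ or fewer of the forms $(g(y)^\top z-s)^2$ are therefore linearly independent. Write $\varphi_y(t)=\log\chi_y(e^t)$.

*Part 1.* The space $\mathcal R(\tilde p)$ is the kernel of a matrix of rank $\tilde\kappa+1$. Every nonprivate token thus lies in the support of some $c\in\mathcal R(\tilde p)$ with at most $\tilde\kappa+2\le\min\{V-1,m\}$ nonzero entries.

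Since $\sum_yc_y=0$, the normalizer in (4) cancels. Passing to continuity points as in B.3 gives $\sum_yc_y\varphi_y(t_y)=0$ almost everywhere. By Theorem 10, $c_y\varphi_y=ae^t+Q_y$. Some $c_y$ is zero, so $a=0$, and $Q_y=0$ outside the support of $c$. The last identity of Theorem 10 becomes
$$\sum_yQ_y(g(y)^\top z-s)\equiv0.$$

Suppose the largest degree $j$ among the $Q_y$ is at least two. Take the homogeneous part of degree $j$ and differentiate it $j-2$ times in $s$. This gives a nontrivial dependence among at most $m$ of the squares, which is impossible. So $\varphi_y$ is affine on $I_y$ whenever $c_y\ne0$, and its slope is positive.

*Part 2.* The common function $\varphi$ is locally affine on the interval $\bigcup_yI_y$, so it has a single slope $\lambda$ there. Thus $\tilde p$ is the distribution of $(\lambda f,g)$, and Theorem 1 applies.

*Part 3.* Suppose first that $\kappa^*=V-2$. Since $p$ has no private token, some $c\in\mathcal R(p)$ has full support. For $L>\max_y1/|c_y|$, put
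$$\varphi_y(t)=Lt+\frac{e^t-1/V}{c_y}.$$
These functions are strictly increasing for $t<0$ and satisfy $\sum_yc_y\varphi_y(t_y)=0$. Hence $c\in\mathcal R(\tilde p)$, so no token is private and $\tilde\kappa\le V-2$.

Otherwise $V>m+1$. Take $\varphi_y(t)=-t^2$, which is strictly increasing for $t<0$. The log-odds of $\tilde p$ lie in the span of the functions $f_if_j$ and $f_i\log Z$. Thus $\tilde\kappa\le d(d+1)/2+d=\kappa^*$. Any $m+1$ tokens carry a dependence $\sum_yc_y(g(y)^\top z-s)^2\equiv0$ with all coefficients nonzero. Its $s^2$ coefficient gives $\sum_yc_y=0$, so $c\in\mathcal R(\tilde p)$. Again no token is private.

In both cases no $\varphi_y$ is affine on an interval. Part 1 then forces $\tilde\kappa=\kappa^*$. ∎

## D Proof of Theorem 13

Property (5) holds exactly when, for all $y,y'\in\mathcal Y$,
$$s\mapsto\log\frac{p(y\mid s\frown q)}{p(y'\mid s\frown q)}\quad\text{belongs to }\mathcal L(p)+\mathbb R.\tag{12}$$
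In one direction, pair (5) with $g(y)-g(y')$ and use (1). In the other, choose a basis $(\gamma_i)$ of $\Gamma$ among these differences. By (12) and (1), $\gamma_i^\top f(s\frown q)=w_i^\top f(s)+r_i$ with $w_i\in\mathcal M$. Choosing $A_q^\top\gamma_i=w_i$ and $\gamma_i^\top a_q=r_i$ gives (5).

Both linear properties therefore depend only on the log-odds, and neither changes when all log-odds are multiplied by the same $\lambda>0$. Part 1 follows from Theorems 7 and 12(2).

By Theorem 8(1), an order-equivalent model has the same log-odds as $p$ within $\mathcal B$. This gives part 2.

Under the assumptions of part 3, Theorem 8(2) and Lemma 15 show that these log-odds span $\mathcal L(p)$. Hence $\mathcal L(p)\subseteq\mathcal L(\tilde p)$. By (1), each coordinate of $P_{\mathcal M}f$ is a linear function of $\tilde f$. Condition (12) also passes from $p$ to $\tilde p$ for every $\mathcal Y\subseteq\mathcal B$. ∎
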